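# On the Limits of Certifying and Testing the Robustness of Multi-Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of multi-kernel $K$-means (MKKM) has been assessed in two ways: by perturbation bounds under an eigengap, and by black-box attacks. We show that both approaches face exponential barriers when the kernel weights are learned by the reduced gradient method with a constant step size. For every large $n$, we construct an open set of Gaussian-kernel datasets with six views, two clusters, $N=\mathrm{poly}(n)$ samples in dimension $N$, and eigengap at least $1/\mathrm{poly}(n)$. Two statements hold for each of these datasets when the initial weights are near uniform. First, by moving *any one sample* in *any one view* by at most $2^{-n}$, an informed attacker can select any of a fixed number of pairwise independent clusterings, up to a $1/n$ fraction of errors. Second, if the initial weights are random and secret and only converged outputs are revealed, an attacker who may move *all samples* by $1/\mathrm{poly}(n)$ needs $\Omega(2^n)$ queries to change the clustering appreciably. The main tool is a universality theorem: near the uniform weights, the MKKM objective can imitate any smooth, compactly supported function of five variables with polynomial overhead. We also show that, at a fixed eigengap, the best perturbation constant is exponential in the number of iterations.

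## 1. Introduction

Multi-kernel clustering fuses several similarity matrices with learned weights. A change in the data therefore affects the partition directly, through the fused kernel, and indirectly, through the path of the optimizer.

Yu et al. (2025) studied adversarial changes of this kind. Their Theorem 6.3 states that, under an eigengap and a common initialization, the weights learned by the reduced gradient method (MKKM-RG) satisfy
$$\|\gamma-\tilde\gamma\|_\infty\lesssim\max_p\|\mathbf K_p-\tilde{\mathbf K}_p\|.\tag{1}$$
They also proposed AdvMKC, a query-based attack for measuring robustness.

The proof of Eq. (1) absorbs a constant factor at every iteration. One might hope to remove this loss, at least outside exceptional datasets. One might also hope that a good black-box attack would expose any fragility that remains. This raises the question: *Can perturbation bounds or black-box attacks always determine the robustness of MKKM to within polynomial factors?*

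A convincing negative answer faces two challenges. 1) Instability at a tie between views disappears under slight noise, so a persistent mechanism is needed. 2) That mechanism must fit inside the rigid MKKM objective, with Gaussian kernels and an eigengap at every weight vector.

**Our Work.** We show that the MKKM objective can be programmed, and we program it to amplify a perturbation and then conceal it. Our contributions are as follows:

- We prove a local universality theorem for MKKM with six Gaussian kernels and two clusters. The sample size, inverse eigengap and inverse noise tolerance are all polynomial (Theorem 4.1).
- We determine the growth of the constant in Eq. (1). For two kernels, two clusters, a small gap $c$ and $T$ steps of size $\eta$, its exponential rate is $(1+\Theta(\eta/c))^T$ (Proposition 5.1).
- We construct an open set of datasets, with inverse-polynomial gap, on which every single sample controls the clustering obtained from near-uniform initial weights. If those weights are random and secret, exponentially many queries to the converged algorithm are needed to exploit this (Theorem 5.2).

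## 2. Background and Related Work

### 2.1. Multi-Kernel Clustering

Let $\mathbf K_1,\dots,\mathbf K_m$ be $N\times N$ positive semi-definite matrices with unit diagonal, and let $\Delta$ be the probability simplex. With $K$ clusters, MKKM (Huang et al., 2012) minimizes over $\gamma\in\Delta$
$$f(\gamma)=\operatorname{Tr}\bar{\mathbf K}_\gamma-\sum_{k\le K}\lambda_k(\bar{\mathbf K}_\gamma),\qquad \bar{\mathbf K}_\gamma=\frac1N\sum_p\gamma_p^2\mathbf K_p .$$
The weights are squared, as in Proposition 6.1 and the proofs of Yu et al. (2025).

Let $\mathbf H$ hold the top $K$ eigenvectors, and put $\Pi=\mathbf H\mathbf H^\top$. The output is an optimal $K$-means partition of the rows of $\mathbf H$. The gradient is $\partial_pf=2\gamma_pa_p$, where $a_p=1-\operatorname{Tr}(\mathbf K_p\Pi)/N\in[0,1]$. MKKM-RG performs the update
$$\gamma_p\leftarrow\gamma_p-\frac{\eta}{m-1}(\partial_pf-\partial_mf)\quad(p<m),\qquad\gamma_m\leftarrow1-\sum_{p<m}\gamma_p .$$
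We use exact arithmetic and a constant step $\eta\in(0,1/4]$. Positive weights then remain positive, so no boundary rule is needed.

**Assumption 2.1.** For all $\gamma\in\Delta$, $\lambda_K(\bar{\mathbf K}_\gamma)-\lambda_{K+1}(\bar{\mathbf K}_\gamma)\ge c>0$.

This is Assumption 6.2 of Yu et al. (2025), read on the simplex. Under eigengap conditions, Liang et al. (2023) study consistency of the weights of SimpleMKKM, which has a different objective. Lin et al. (2026) bound eigenvector perturbations entrywise. Both give upper bounds.

### 2.2. Adversarial Attacks and Unstable Optimization

Black-box attacks on clustering include those of Chhabra et al. (2020) and Cinà et al. (2022). Głuch and Urbanke (2021) use the learner's hidden randomness to prove query lower bounds for test-time attacks on classifiers. Deng et al. (2020) separate data-aware from data-oblivious poisoning. Our black-box attacker knows the entire dataset and lacks only the initial weights.

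Motter et al. (2013) study chaos in systems that eventually come to rest. Liang and Montúfar (2025) prove that gradient descent can be chaotic at near-critical step sizes. Ly and Gong (2025) link irreproducible training to riddled basins. Our construction instead works for arbitrarily small steps, with monotone descent. We know of no earlier universality theorem or query lower bound for MKKM.

## 3. Threat Model

Except in Proposition 5.1, we take $m=6$ and $K=2$. A dataset $X$ has samples $X_{ip}\in\mathbb R^N$, for $i\le N$ and $p\le6$, and
$$\mathbf K_p[i,j]=\exp(-|X_{ip}-X_{jp}|^2).$$

Fix $M$ *prototypes* $Z_{ap}\in\mathbb R^M\subseteq\mathbb R^N$. Let $\mathcal U_N(\sigma)$ be the set of datasets admitting a labeling $a:[N]\to[M]$ such that $|X_{ip}-Z_{a(i)p}|<\sigma$ for all $i,p$, and each label has frequency within $\sigma$ of $1/M$. This set is open. Our $\sigma$ will be far below the spacing of the prototypes, so the labeling is unique. A vector $Y\in\{\pm1\}^M$ partitions the samples by the sign of $Y_{a(i)}$.

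**Attacker's Knowledge and Abilities.** Both attackers know the data and the algorithm.

The *white-box* attacker also knows the initial weights, but may only *lift* one sample. Lifting moves $X_{ip}$ by a distance $\sqrt s$ orthogonally to the affine hull of view $p$. It multiplies the off-diagonal entries in row and column $i$ of $\mathbf K_p$ by $e^{-s}$.

The *black-box* attacker may move every sample in every view by up to $\sigma$. It submits datasets adaptively and has unlimited computation.

**Defender's Knowledge and Abilities.** Against the black-box attacker, the defender draws secret initial weights once. It answers each query with the limiting weights, and with the matrix $\mathbf H$ and partition computed from them.

**Attacker's Goals.** The white-box attacker must produce a prescribed partition. The black-box attacker need only move the output away from a default partition.

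## 4. Methodology

### 4.1. Overview

We work near the uniform weights. For $x\in\mathbb R^5$, put
$$\hat x=\Big(x,-\sum_ix_i\Big),\qquad\gamma(x)=\tfrac16\mathbf 1+\delta\hat x,\qquad F(x)=f(\gamma(x))/\theta ,$$
where $\delta,\theta>0$ are scales. MKKM-RG is then exactly gradient descent on $F$ with step $h=\eta\theta/(5\delta^2)$. Let $v_p=\nabla\hat x_p$, so $v_p=e_p$ for $p\le5$ and $v_6=-\mathbf 1$.

Fix an integer $q\ge2$ and put $\rho=1/(4q)$. A *well* of a function $P$ is a closed ball of radius $\rho$, with center $x_j$, on which $P(x)=\text{const}+|x-x_j|^2/2$. Write $\mathbb B=\{x:|x|\le B\}$. Constants may depend on $q$.

### 4.2. Programming the Objective

**Theorem 4.1.** *There is a constant $C$ such that the following holds for all large $B$. Let $P$ be smooth and supported in $\mathbb B$, with $\|P\|_{C^3}\le B$. Then there are $M\le B^C$ prototypes and numbers $\delta,\theta,\sigma,c\in[B^{-C},B^{-2}]$, with $\theta\le\delta^2/B$, such that for all $N\ge B^C$ and $X\in\mathcal U_N(2\sigma)$:*

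1. *Assumption 2.1 holds with gap $c$.*
2. *$\|\nabla F-\nabla P\|_{C^1(\mathbb B)}\le1/B$.*
3. *If $X\in\mathcal U_N(\sigma)$, and $F_s$ results from lifting any sample in view $p$ with $0\le s\le\sigma^2$, then on $\mathbb B$*
$$\Big|\frac{3N\theta}{2\delta}\,\partial_s\nabla F_s-v_p\Big|\le\frac1B .$$

*If $P$ has $q$ disjoint wells, the construction also provides orthogonal, balanced vectors $Y_1,\dots,Y_q\in\{\pm1\}^M$ such that:*

4. *$F$ has a unique critical point $x_j(F)$ in well $j$, and it is a strict local minimizer. If $|x-x_j(F)|\le\sigma$, the output at $\gamma(x)$ differs from $Y_j$ on at most $N/B$ samples.*

The objective is a convex quadratic minus a sum of eigenvalues. We cancel the quadratic with the top eigenvalue of a truncated harmonic oscillator, which leaves a nearly flat region. The eigenvector is close to a coherent state (Glauber, 1963), whose squared entries are Poisson probabilities. A small diagonal term therefore writes the Szász (1950) approximation of $P$ onto that region.

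### 4.3. Amplifier-Filter Landscape

Call a smooth $F$ *admissible* if it satisfies item 2 of Theorem 4.1. A gradient descent run $x^{(T)}$ with step $h$ is *captured by well $j$* if it stays in $\mathbb B$, never increases $F$, and satisfies
$$|x^{(T)}-x_j(F)|\le(1-h/2)^{T-B/h}\qquad\text{for all }T\ge B/h .$$

**Theorem 4.2.** *Let $n$ be large and $B=n^{10}$. There is a function $P$ as in Theorem 4.1, with $q$ disjoint wells, such that for every $0<h\le1/B$:*

1. *For each admissible $F$, a run started uniformly at random in $\{|x|\le1/n\}$ is captured by well 1 with probability at least $1-2^{-n}$.*
2. *Let $(F_s)_{0\le s\le8^{-n}}$ be a smooth family of admissible functions with $|\partial_s\nabla F_s-v_p|\le1/B$ on $\mathbb B$ for some fixed $p$. For every $|x^{(0)}|\le1/n$ and every $j$, there is an $s$ for which the run on $F_s$ is captured by well $j$.*

One coordinate acts as a clock. As it advances, an *amplifier* repeatedly doubles an angle stored in the other coordinates, as in Smale's (1967) solenoid. A *filter* then draws almost all angles toward the default well. The remaining angles are exponentially rare, but the amplifier puts them within reach of every starting point.

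## 5. Theoretical Analysis

Let $L_T$ be the least constant for which
$$\|\gamma^{(T)}-\tilde\gamma^{(T)}\|_\infty\le L_T\max_p\|\mathbf K_p-\tilde{\mathbf K}_p\|/N$$
holds whenever the clean kernels have gap $c$ and the two runs share a positive initialization.

**Proposition 5.1.** *For all $m\ge2$ and $K$,*
$$L_T\le3\sqrt m\,\big((1+2\eta/c)^T-1\big).$$
*For $m=K=2$ and rational $c\le1/12$, a single Gaussian-kernel instance with uniform initialization gives, for all $T$,*
$$L_T\ge\tfrac14\big((1+\eta/(8c))^T-1\big).$$

Thus Eq. (1) is valid for fixed $T$, but its constant must be exponential in $T$. The upper bound is a standard growth recursion, as in Hardt et al. (2016). The lower bound uses an exact tie between two views. Our main result needs no tie.

**Theorem 5.2.** *For every $q\ge2$ there is a constant $C$ such that, for all large $n$, there exist:*

- *$M\le n^C$ prototypes and a radius $\sigma\ge n^{-C}$;*
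- *orthogonal, balanced vectors $Y_1,\dots,Y_q\in\{\pm1\}^M$;*
- *a ball $\mathcal W$ of weights centered at $\frac16\mathbf 1$, of radius at least $n^{-C}$ in the first five coordinates.*

*Say that a run **ends at $Y_j$** if it descends monotonically to a strict local minimizer, and its output differs from $Y_j$ on at most $N/n$ samples, both in the limit and at every iteration $T\ge n^C/\eta$. For all $n^C\le N\le2^n$, $X\in\mathcal U_N(\sigma)$ and $\eta\in(0,1/4]$, the following hold.*

1. **Eigengap.** *Every dataset in $\mathcal U_N(2\sigma)$ satisfies Assumption 2.1 with $c=n^{-C}$.*
2. **White-box attack.** *For every initialization in $\mathcal W$, sample $i$, view $p$ and target $j$, lifting $X_{ip}$ by some distance at most $2^{-n}$ makes the run end at $Y_j$. The kernel changes by at most $2^{-n}$ in spectral norm. For $T\ge n^C/\eta$, the weights obtained for different targets are at least $n^{-C}$ apart in $\ell_\infty$.*
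3. **Black-box attack.** *Suppose the secret initialization is uniform in $\mathcal W$, and a black-box attacker submits $k$ datasets. With probability at least $1-k2^{-n}$, all $k$ runs end at $Y_1$.*

All proofs are in Appendix A. The theorem has three consequences.

1) **Noise does not restore a polynomial bound.** Take $\eta=1/4$ and $N,T$ polynomial in $n$. Item 2 rules out any estimate
$$\|\gamma^{(T)}-\tilde\gamma^{(T)}\|_\infty\le\mathrm{poly}(N,T,1/c)\max_p\|\mathbf K_p-\tilde{\mathbf K}_p\|^\alpha,$$
for fixed $\alpha>0$, at *every* dataset in $\mathcal U_N(\sigma)$. This includes random data. Draw samples independently by choosing a uniform prototype and adding noise of norm below $\sigma$. By Hoeffding's inequality, the dataset lies in $\mathcal U_N(\sigma)$ with probability at least $1-2Me^{-2N\sigma^2}$.

2) **A nearly constant gap is insufficient.** With $n=\lceil\log_2^2N\rceil$, the gap is at least $1/\mathrm{polylog}\,N$. Moving one sample by at most $N^{-\log_2N}$ can still bring the accuracy against $Y_1$ down to $1/2+o(1)$.

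3) **Black-box evaluation can err exponentially.** On these datasets, any attack in our model with polynomially many queries fails with high probability at radius $n^{-C}$. The true radius is at most $2^{-n}$. This covers reinforcement learning attacks such as AdvMKC, as well as transfer from surrogates that do not know the initialization.

## 6. Conclusion

We showed that the MKKM objective is locally universal, and used this to separate true robustness from black-box robustness by an exponential factor on an open set of datasets.

The construction is worst-case, has large constants, and makes no claim about benchmark data. The query bound concerns converged outputs, since exact intermediate iterates could reveal the initialization. We leave open whether Theorem 5.2 extends to an absolute constant gap, or to initial weights drawn from the whole simplex.

# A. Theoretical Analysis

Auxiliary symbols are local to each subsection.

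## A.1. Proof of Theorem 4.1

We use two lemmas. The first is standard analytic perturbation theory (Kato, 1966).

**Lemma A.1.** *Let $A$ be self-adjoint with $\|A\|\le R$, where $R\ge1$. Let $\lambda$ be a simple eigenvalue at distance at least $1/R$ from the rest of the spectrum. Within distance $1/(8R)$ of $A$, this eigenvalue and its projector are smooth functions of the operator, with $j$-th derivatives $O_j(R^{j+1})$.*

*Proof.* On the circle of radius $1/(2R)$ about $\lambda$, the resolvent has norm at most $4R$ under complex perturbations of norm at most $1/(4R)$. The Riesz projector and the eigenvalue are therefore analytic on that ball, and bounded by $2$ and $R+1$. Apply Cauchy's estimates. $\square$

Let $J(\mu)$ be the symmetric tridiagonal matrix indexed by $0,\dots,D-1$ with $J_{kk}=-k$ and $J_{k-1,k}=\mu\sqrt k$. The first part of the next lemma is the classical spacing of Charlier zeros (see Krasikov and Zarkh, 2009).

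**Lemma A.2.** *For every real $\mu$, the top two eigenvalues of $J(\mu)$ differ by at least $1$. Suppose $D=30\Lambda^2$ and $\Lambda/2\le\mu\le3\Lambda/2$. Then the top eigenvalue and a top unit eigenvector are within $O(e^{-\Lambda^2})$ of $\mu^2$ and*
$$\phi(\mu)=\big(e^{-\mu^2/2}\mu^k/\sqrt{k!}\big)_{k<D}.$$

*Proof.* The characteristic polynomials of the leading blocks of $\mu^2I-J(\mu)$ satisfy
$$p_{k+1}(y)=(y-k-\mu^2)p_k(y)-\mu^2k\,p_{k-1}(y).$$
Hence $\sum_kp_k(y)z^k/k!=e^{-\mu^2z}(1+z)^y$, which gives $p_D(y+1)-p_D(y)=Dp_{D-1}(y)$.

For $\mu\ne0$, the recurrence shows that $p_D$ and $p_{D-1}$ have no common root. So no two eigenvalues differ by exactly $1$. The top gap is continuous in $\mu$. It diverges as $|\mu|\to\infty$, because $J(1)-J(0)$ is an irreducible tridiagonal matrix and has simple spectrum. The gap therefore exceeds $1$ for $\mu\neq0$, and it equals $1$ at $\mu=0$.

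Next, $\mu^2I-J=(S-\mu I)^\top(S-\mu I)\succeq0$, where the only nonzero entries of $S$ are $S_{k-1,k}=\sqrt k$. All eigenvalues except the first are thus at most $\mu^2-1$. Direct substitution gives $|J\phi-\mu^2\phi|=\mu^2\phi_{D-1}$. Finally,
$$\Pr[\mathrm{Poisson}(\mu^2)\ge D-1]\le\big(e\mu^2/(D-1)\big)^{D-1}\le e^{-29\Lambda^2}.$$
So both the residual and $1-|\phi|$ are $O(e^{-\Lambda^2})$, which proves the claim. $\square$

*Proof of Theorem 4.1.* Choose parameters
$$B\ll\Lambda\ll1/\varepsilon\ll1/\delta\ll1/b\ll1/\sigma,$$
each a sufficiently high fixed power of the preceding one, with $\Lambda$ rounded to an integer. The exponent in $\mathrm{poly}(\cdot)$ never depends on later choices. Take $N\ge1/\sigma$ and $D=30\Lambda^2$.

**1) Encoding $P$ in an eigenvalue.** Let $\mathbf O\in\mathbb R^{5\times6}$ have orthonormal rows orthogonal to $\mathbf 1$. Define $\hat P$ by $\hat P(\mathbf O\hat x/(10B))=P(x)$. Since $|x|\le|\mathbf O\hat x|\le\sqrt6|x|$, its support lies in $\{|\xi|\le1/4\}$.

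Put $G(v)=\hat P(\sqrt v-\mathbf 1)$ on the positive orthant and $G=0$ elsewhere. Roots and squares of vectors are taken entrywise. Then $\|G\|_{C^3}\le\mathrm{poly}(B)$.

On $(\mathbb R^D)^{\otimes5}$, let $U$ be diagonal with entries $G(k/\Lambda^2)$, for $k\in\{0,\dots,D-1\}^5$. Let $J_i$ denote $J$ acting on factor $i$, and define
$$A(\xi)=\sum_{i=1}^5\big[J_i(\Lambda(1+\xi_i))-\Lambda^2(1+2\xi_i)I\big]-\varepsilon U .$$
This matrix is affine in $\xi$. By Lemma A.2, its top gap is at least $1-2\varepsilon B\ge1/2$ for *every* $\xi\in\mathbb R^5$. Let $E(\xi)$ and $\psi(\xi)$ be its top eigenvalue and unit eigenvector.

Define $\mathcal SG(v)=\mathbb E\,G(k/\Lambda^2)$, with independent $k_i\sim\mathrm{Poisson}(\Lambda^2v_i)$. Differentiating in $v_i$ replaces $G$ by its forward difference quotient with step $\Lambda^{-2}$. Also, $\mathbb E|k/\Lambda^2-v|=O(1/\Lambda)$ for bounded $v$. Hence, on $[1/4,9/4]^5$,
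$$\|\mathcal SG\|_{C^3}\le\mathrm{poly}(B),\qquad\|\mathcal SG-G\|_{C^2}\le\mathrm{poly}(B)/\Lambda .$$
For $\|\xi\|_\infty\le1/2$, Lemma A.2 and the identity $\partial_\varepsilon E=-\psi^\top U\psi$ give
$$E|_{\varepsilon=0}=\Lambda^2|\xi|^2+O(e^{-\Lambda^2}),\qquad\partial_\varepsilon E|_{\varepsilon=0}=-\mathcal SG((\mathbf 1+\xi)^2)+O(Be^{-\Lambda^2}).$$
Both errors have $C^3$ norm at most $\mathrm{poly}(\Lambda)$ by Lemma A.1. Finite differences with step $e^{-\Lambda^2/3}$ show that they are $O(e^{-\Lambda^2/4})$ in $C^2$ on the box $\|\xi\|_\infty\le1/3$. By Lemma A.1, the Taylor remainder in $\varepsilon$ is at most $\varepsilon^2\mathrm{poly}(\Lambda)$ in $C^2$. Therefore, in $C^2$ on this box,
$$E(\xi)=\Lambda^2|\xi|^2-\varepsilon\hat P(\xi)+O\big(\varepsilon\,\mathrm{poly}(B)/\Lambda\big).\tag{2}$$

**2) Constructing Gaussian kernels.** Set $A_p=A(\mathbf Oe_p/(20B\delta))$. Because $A$ is affine,
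$$\sum_p\gamma_p^2A_p=|\gamma|^2A(\xi(\gamma)),\qquad\xi(\gamma)=\frac{\mathbf O\gamma^2}{20B\delta|\gamma|^2}.$$
Let $\omega=1+\max_p\|A_p\|\le\mathrm{poly}(\Lambda)/\delta$. Let $M$ be the least power of two exceeding $2D^5$. Let $V:\mathbb R^{D^5}\to\mathbb R^{M/2}$ be an isometry with range orthogonal to $\mathbf 1$. It is arbitrary until step 6. Define
$$R_p=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes V(A_p+\omega I)V^\top,\qquad\tau=\frac{600(M-2)B^2\delta^2}{\Lambda^2},$$
$$\mathbf K_p^*=(1-b)\mathbf 1\mathbf 1^\top+b(I+\tau R_p).$$
Each $R_p$ has zero diagonal and annihilates $\mathbf 1$. Moreover, $M\tau\omega\le\delta\,\mathrm{poly}(\Lambda)\ll1$.

Consider the matrix with entries $\frac12\log(\mathbf K_p^*[a,a']/(1-b))$. Its diagonal entries are at least $b/2$, and its other entries are $O(b\tau\omega)$. It is diagonally dominant, hence the Gram matrix of vectors $Z_{ap}\in\mathbb R^M$. These satisfy $\exp(-|Z_{ap}-Z_{a'p}|^2)=\mathbf K_p^*[a,a']$, and they are our prototypes.

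For every $\gamma\in\Delta$, the top two eigenvalues of $\bar{\mathbf K}^*_\gamma=M^{-1}\sum_p\gamma_p^2\mathbf K_p^*$ are
$$\lambda_1=|\gamma|^2\Big(1-b+\frac bM\Big),\qquad\lambda_2=\frac bM|\gamma|^2\big(1+\tau\omega+\tau E(\xi(\gamma))\big).$$
Their eigenvectors are $\mathbf 1/\sqrt M$ and $\Psi=(V\psi,V\psi)/\sqrt2$. Since $|\gamma|^2\ge1/6$, each is separated from zero and from every other eigenvalue by at least $2c$, where $c=b\tau/(24M)$.

**3) Cancelling the curvature.** The objective of the prototypes is
$$f^*(\gamma)=\frac bM|\gamma|^2\big(M-2-\tau\omega-\tau E(\xi(\gamma))\big).$$
We have $|\gamma(x)|^2=1/6+\delta^2|\hat x|^2$. In $C^2(\mathbb B)$,
$$\xi(\gamma(x))=\frac{\mathbf O\hat x}{10B}+O(\delta\,\mathrm{poly}(B)).$$
Substituting Eq. (2) gives, in $C^2(\mathbb B)$,
$$\frac Mbf^*(\gamma(x))=\text{const}+\Big[(M-2)\delta^2-\frac{\tau\Lambda^2}{600B^2}\Big]|\hat x|^2+\frac{\tau\varepsilon}6P(x)+\tau\,O\Big(\frac{\varepsilon\,\mathrm{poly}(B)}\Lambda+\delta\,\mathrm{poly}(\Lambda)\Big).$$
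The bracket vanishes by the choice of $\tau$. Put $\theta=b\tau\varepsilon/(6M)$. Then $\theta\le\delta^2/B$, and $F^*=f^*(\gamma(\cdot))/\theta$ satisfies
$$F^*=\text{const}+P+O(B^{-2})\quad\text{in }C^2(\mathbb B).\tag{3}$$

**4) Passing to nearby datasets.** Call a quantity *negligible* if it is at most $\sqrt\sigma\,\mathrm{poly}(1/b)$. Take $X\in\mathcal U_N(2\sigma)$ and sort its samples by label.

Embed $\mathbb R^N$ isometrically in $L^2[0,1]$ by sending $y$ to the step function with values $\sqrt N y_i$. Then $\mathbf K_p/N$ becomes the integral operator with step kernel $\mathbf K_p$. Do the same for the prototypes.

The two labelings of $[0,1]$ disagree on a set of measure at most $2M^2\sigma$. Off that set, the kernel values differ by $O(\sigma)$. The operators therefore differ by $O(M\sqrt\sigma)$. The same bound holds between the column $\mathbf K_pe_i/\sqrt N$ and its counterpart $\mathbf K_p^*e_{a(i)}/\sqrt M$.

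Weyl's inequality now gives item 1. Both fused operators have trace $|\gamma|^2$, and $1/c$ and $1/\theta$ are at most $\mathrm{poly}(1/b)$. By Lemma A.1, $F-F^*$ is negligible in $C^2(\mathbb B)$. Together with Eq. (3), this gives item 2.

**5) Lifting a sample.** For $s\le\sigma^2$, the lifted dataset lies in $\mathcal U_N(2\sigma)$. Let $k=\mathbf K_pe_i$ be the current column. Then $\partial_s\mathbf K_p=-e_ik^\top-ke_i^\top+2e_ie_i^\top$, so
$$\partial_sf=\frac{2\gamma_p^2}N\,\Theta(\gamma),\qquad\Theta=e_i^\top\Pi(k-e_i).$$
Let $\Pi_1,\Pi_2$ be the top two eigenprojectors. Since $\Pi=\bar{\mathbf K}_\gamma(\Pi_1/\lambda_1+\Pi_2/\lambda_2)$,
$$\Theta=\Big\langle\sum_r\gamma_r^2\frac{\mathbf K_re_i}{\sqrt N},\ \Big(\frac{\Pi_1}{\lambda_1}+\frac{\Pi_2}{\lambda_2}\Big)\frac{k-e_i}{\sqrt N}\Big\rangle .$$
Apply step 4, Lemma A.1 and $|e_i|/\sqrt N\le\sqrt\sigma$. As a $C^1$ function of $\gamma$, $\Theta$ differs negligibly from
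$$e_a^\top\Pi^*\mathbf K_p^*e_a=1-b+\frac bM+b\,e_a^\top\Psi\Psi^\top(I+\tau R_p)e_a,\qquad a=a(i).$$
The projector $\Psi\Psi^\top$ does not depend on $b$ and has $C^1$ norm at most $\mathrm{poly}(1/\delta)$. Hence $\Theta=1+O(B^{-2})$ in $C^1$ as a function of $\gamma$. Since $\gamma_p(x)=1/6+O(\delta B)$,
$$\nabla_x\partial_sf=\frac{2\delta}{3N}\big(v_p+O(B^{-2})\big).$$
This proves item 3.

**6) Assigning partitions to wells.** On well $j$, item 2 gives $\|\nabla^2F-I\|\le1/B$ and $|\nabla F(x_j)|\le1/B$. So the well contains a unique critical point $x_j(F)$, which is a strict local minimizer within $2/B$ of $x_j$. The same holds for $F^*$. By strong convexity, $|x_j(F)-x_j(F^*)|$ is negligible.

The function $F^*$ does not depend on $V$. Put $\xi^j=\xi(\gamma(x_j(F^*)))$. These points are at least $\rho/(20B)$ apart. Up to sign, $\psi(\xi^j)$ is within $O(\varepsilon B)$ of $\bigotimes_i\phi(\Lambda(1+\xi_i^j))$. These product vectors have inner products
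$$\exp(-\Lambda^2|\xi^j-\xi^l|^2/2)+O(e^{-\Lambda^2}).$$
Hence the vectors $\psi(\xi^j)$ are within $O(\varepsilon B)$ of an orthonormal family.

Choose $V$ to send that family to $y_j/\sqrt{M/2}$, where $y_1,\dots,y_q$ are distinct nonconstant rows of a Walsh–Hadamard matrix. Set $Y_j=(y_j,y_j)$.

Suppose $|x-x_j(F)|\le\sigma$. By step 4 and Lemma A.1, $\Pi$ is within $O(1/B)$ of the projector onto the span of $\mathbf 1$ and $Y_j\circ a$. This span therefore has an orthonormal basis $\mathbf H_j$ with $\|\mathbf H-\mathbf H_j\|_F=O(1/B)$. The matrix $\mathbf H_j$ has two distinct rows, at distance at least $2/\sqrt N$.

We finish with the usual rounding argument (Lei and Rinaldo, 2015). Let $\hat{\mathbf H}$ replace each row of $\mathbf H$ by its optimal centroid. Optimality gives
$$\|\hat{\mathbf H}-\mathbf H_j\|_F\le2\|\mathbf H-\mathbf H_j\|_F .$$
Thus all but $O(N/B^2)$ rows of $\hat{\mathbf H}$ are at distance less than $1/\sqrt N$ from the corresponding rows of $\mathbf H_j$. Such rows occur in both classes, and those from different classes have different centroids. There are only two centroids, so all such rows are correctly partitioned. This proves item 4. $\square$

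## A.2. Proof of Theorem 4.2

We first show that time-dependent gradient flows can approximate an arbitrary planar map, using a second plane as workspace. Write $y=(z,u)\in\mathbb C^2=\mathbb R^4$.

**Lemma A.3.** *Let $G:\mathbb R^2\to\mathbb R^2$ be smooth with bounded derivative. On any compact set, $(z,u)\mapsto(G(z),0)$ is a $C^1$ limit of time-one maps of systems $\dot y=-\nabla_yW(\tau,y)$ with $W\in C_c^\infty((0,1)\times\mathbb R^4)$.*

*Proof.* Let $\mathcal G$ be the class of smooth maps that are such limits on every compact set. Concatenating and rescaling time shows that $\mathcal G$ is closed under composition. It contains the time-one map of every complete gradient flow, by reparametrizing time and cutting off the potential. Quadratic potentials, and their limits, give all maps $(z,u)\mapsto(\lambda z,\lambda'u)$ with $\lambda,\lambda'\ge0$.

Now take the potential $-\lambda\langle u,G(z)\rangle$ and substitute $u=\lambda U$. This substitution is a conjugation by maps in $\mathcal G$. The flow becomes
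$$\dot z=\lambda^2DG(z)^\top U,\qquad\dot U=G(z).$$
Letting $\lambda\to0$ shows that $(z,u)\mapsto(z,u+G(z))$ lies in $\mathcal G$. Likewise, so does $(z,u)\mapsto(z+u,u)$. It remains to compose
$$(z,u)\mapsto(z,0)\mapsto(z,G(z))\mapsto(0,G(z))\mapsto(G(z),G(z))\mapsto(G(z),0).\qquad\square$$

*Proof of Theorem 4.2.* Use orthonormal affine coordinates $(t,z,u)\in\mathbb R\times\mathbb C^2$ in which $x=0$ is $(0,1,0)$ and the $\operatorname{Im}z$ axis is parallel to $(1,1,1,1,1)$.

**1) The landscape.** Define two circle maps by
$$g_1(\vartheta)=2\vartheta,\qquad\tan(g_2(\vartheta)/2)=2\tan(\vartheta/2).$$
The second has a lift with $|g_2(\vartheta)-\vartheta|<\pi$. Its derivative $2/(1+3\sin^2(\vartheta/2))$ is at least $1.9$ on the arc $\mathcal I=[-1/4,1/4]$. Outside $\mathcal I$, it shrinks the circular distance to $\pi$ by a factor at most $\lambda_0$, for an absolute $\lambda_0<1$.

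Let $\varepsilon_0>0$ be a small constant, and let $\mathcal K=\{1/2\le|z|\le2,\ |u|\le1\}$. Lemma A.3 gives potentials $W_1,W_2$ whose time-one maps are $\varepsilon_0$-close in $C^1(\mathcal K)$ to
$$(z,u)\mapsto\big(e^{\mathrm ig_l(\arg z)},0\big),\qquad l=1,2.$$

Put $L=n^2$, $t_k=(n+k)L$ and $t_*=t_{21n}$. Start from $P=-t$. On each *cell* $t_k\le t\le t_{k+1}$, for $0\le k<21n$, add
$$L^{-1}W_l\big((t-t_k)/L,\ y\big),$$
with $l=1$ for $k<6n$ and $l=2$ otherwise.

Let $\vartheta_j=\pi+2\pi(j-1)/q$. Define *gate* $j$ as $(t_*,e^{\mathrm i\vartheta_j},0)$, and put $x_j=(t_*+1,e^{\mathrm i\vartheta_j},0)$. For each $j$, add
$$\chi(|x-x_j|)\,\big(|x-x_j|^2/2+t-t_*-2\big).$$
Here $\chi$ is smooth and nonincreasing, equals $1$ on $[0,\rho]$, and vanishes beyond $2\rho$. This creates $q$ disjoint wells.

Finally, multiply $P$ by a cutoff that equals $1$ for $|x|\le n^4$ and vanishes for $|x|\ge2n^4$. Then $\|P\|_{C^3}=O(n^4)\le B$. On $\{|x|\le n^4\}$, an admissible $F$ has Hessian $O(1)$, so descent is monotone there.

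**2) Gates lead to wells.** On the segment from gate $j$ to $x_j$, the transverse gradient of $P$ vanishes by symmetry. The factor multiplying $\chi$ is negative on the support of $\chi$. With $r=|x-x_j|>0$, it follows that
$$\partial_tP\le-(1-\chi)-\chi r<0 .$$
The flow from the gate therefore comes within $\rho/4$ of $x_j$ in bounded time.

Up to translation and an additive constant, this part of the landscape is the same for all large $n$ and does not involve $W_l$. By continuous dependence and convergence of Euler's method, there is $\rho_0>0$, depending only on $q$, such that a run within $\rho_0$ of gate $j$ comes within $\rho/2$ of $x_j$ in $O(1/h)$ steps. After that it contracts toward $x_j(F)$ by a factor $1-h/2$ per step. We take $\varepsilon_0\ll\rho_0$, then fix $W_1,W_2$, and then let $n$ be large.

**3) Crossing a cell.** Let $x^k$ be the state after $\lfloor nL/h\rfloor+k\lfloor L/h\rfloor$ steps, and let $\vartheta^k$ be the argument of its $z$ coordinate. Up to $x^0$ the run sees $P=-t$, so $x^0$ is within $2/n$ of $(t_0,1,0)$.

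In the cells, the second and third derivatives of $P$ are $O(1/L)$. By Grönwall's inequality, $\lfloor L/h\rfloor$ steps on $F$ agree in $C^1$ with the time-$L$ gradient flow of $P$, up to $O(h+L/B)$.

To describe this flow, write the elapsed time as $L\tau$ and put $t=t_k+L\tau+a$. Then
$$\frac{da}{d\tau}=-\frac1L\,\partial_\tau W_l(\tau+a/L,y),\qquad\frac{dy}{d\tau}=-\nabla_yW_l(\tau+a/L,y).$$
For bounded $a$, this system is $O(1/L)$-close in $C^1$ to $a'=0$, $y'=-\nabla_yW_l(\tau,y)$. So on $\{|t-t_k|\le1\}\times\mathcal K$, the map $\Phi_k:x^k\mapsto x^{k+1}$ is $2\varepsilon_0$-close in $C^1$ to
$$(t,z,u)\mapsto\big(t+L,\ e^{\mathrm ig_l(\arg z)},\ 0\big),\tag{4}$$
and its error in the $t$ coordinate is only $O(1/L)$.

By induction, for all $k\le21n$, the clock of $x^k$ is $t_k+O(1/n)$, and its $y$ coordinate is within $2\varepsilon_0$ of the circle $\{|z|=1,\ u=0\}$. At most $22n^3/h$ steps have been taken. By step 2, a run with $\vartheta^{21n}=\vartheta_j+O(\varepsilon_0)$ is captured by well $j$.

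**4) An expanding cone.** For a tangent vector $\zeta=(\zeta_t,\zeta_z,\zeta_u)$ at $x^k$, define
$$\alpha=\operatorname{Im}(\zeta_z/z),\qquad\beta=\big|(\zeta_t,\operatorname{Re}(\zeta_z/z),\zeta_u)\big|,\qquad Q(\zeta)=|\alpha|-\beta/4 .$$
Here $\alpha$ is the rate of change of the angle. By Eq. (4), $\|D\Phi_k\|\le3$, and the image of $\zeta$ satisfies
$$\alpha'=g_l'(\vartheta^k)\,\alpha+O(\varepsilon_0)(|\alpha|+\beta),\qquad\beta'\le\beta+O(\varepsilon_0)(|\alpha|+\beta),$$
with absolute constants. For small $\varepsilon_0$, it follows that
$$Q(D\Phi_k\zeta)\ge\tfrac32\,Q(\zeta)\qquad\text{whenever }k<6n\text{ or }\vartheta^k\in\mathcal I.\tag{5}$$

**5) Proof of item 1.** Restrict the starting point to a chord of the ball parallel to the $\operatorname{Im}z$ axis, parametrized by length. Since $\|\nabla^2F\|\le1/B$ up to $x^0$, the tangent at $x^0$ has norm at most $2$ and $Q\ge1/2$. By step 4, a continuous lift of $\vartheta^{6n}$ is strictly monotone along the chord, with total variation $O(3^{6n}/n)$.

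For $k\ge6n$, let $S_k$ be the part of the chord on which $\vartheta^{6n},\dots,\vartheta^k$ all lie in $\mathcal I$. Then $S_{6n}$ consists of at most $3^{6n}$ intervals.

On each interval of $S_k$, Eq. (5) makes $\vartheta^{k+1}$ strictly monotone, with speed at least $\frac12(3/2)^{k+1}$. Its values lie in the arc $[-1,1]$. Hence that interval contains at most one interval of $S_{k+1}$. Since $\mathcal I$ has length $1/2$,
$$|S_{20n}|\le3^{6n}(2/3)^{20n}\le4^{-n}.$$
By Fubini's theorem, these starting points have probability $O(n4^{-n})\le2^{-n}$.

Every other run has an angle outside $\mathcal I$ with at least $n$ filter cells remaining. From then on, its circular distance $d$ to $\pi$ obeys $d'\le\lambda_0d+O(\varepsilon_0)$, and it stays outside $\mathcal I$. Thus $\vartheta^{21n}=\pi+O(\varepsilon_0)$, and the run is captured by well 1.

**6) Proof of item 2.** Let $\zeta_k=\partial_sx^k$. Up to $x^0$, the Hessian has norm at most $1/B$ and the forcing is $v_p+O(1/B)$. Hence
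$$\zeta_0=-nL\,(v_p+o(1)).$$
Each $v_p$ has a component of size at least $|v_p|/\sqrt5$ along the $\operatorname{Im}z$ axis, and at most $2|v_p|/\sqrt5$ across it. Therefore $Q(\zeta_0)\ge nL/5$.

Within a cell, products of step Jacobians are bounded, so $|\partial_s\Phi_k|=O(L)$. By Eq. (5), there is a constant $C_1$ with
$$Q(\zeta_{k+1})\ge\tfrac32\,Q(\zeta_k)-C_1L\qquad(k<6n).$$
For every $s$, this yields
$$|\partial_s\vartheta^{6n}|\ge Q(\zeta_{6n})\ge(3/2)^{6n}\,(nL/5-2C_1L)\ge(3/2)^{6n}.$$
The derivative is continuous, so it has constant sign. As $s$ ranges over $[0,8^{-n}]$, a continuous lift of $\vartheta^{6n}$ therefore sweeps an interval of length at least $1.4^n$.

The lifts in the remaining $15n$ cells can be chosen continuously in $s$, with consecutive lifts differing by at most $\pi+1$. So $\vartheta^{21n}$ sweeps a length of at least $1.4^n-O(n)>2\pi$. It takes every value $\vartheta_j$, and the corresponding run is captured by well $j$. $\square$

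## A.3. Proof of Proposition 5.1

**1) Upper bound.** Write $\bar{\mathbf K}_p=\mathbf K_p/N$. Let $v$ be tangent to $\Delta$, and let $v'$ be its first $m-1$ coordinates. Put $E=2\sum_p\gamma_pv_p\bar{\mathbf K}_p$. In an eigenbasis of $\bar{\mathbf K}_\gamma$, second-order perturbation theory gives
$$D^2f[v,v]=2\sum_pv_p^2a_p-2\sum_{i\le K<j}\frac{E_{ij}^2}{\lambda_i-\lambda_j}.$$
Positive semi-definiteness gives $\|\Pi\bar{\mathbf K}_p(I-\Pi)\|_F^2\le a_p(1-a_p)\le1/4$. Hence $\|\Pi E(I-\Pi)\|_F\le\|v\|_\infty\le\sqrt{m-1}\,|v'|$, and
$$-\frac{2(m-1)}c|v'|^2\le D^2f[v,v]\le2m|v'|^2 .$$
The clean update is therefore $(1+2\eta/c)$-Lipschitz in the first $m-1$ coordinates.

Let $\varepsilon=\max_p\|\mathbf K_p-\tilde{\mathbf K}_p\|/N$. The Davis–Kahan theorem gives $\|\Pi-\tilde\Pi\|\le2\varepsilon/c$, a bound that is trivial when $\varepsilon>c/2$. Since $Kc\le1$,
$$|a_p-\tilde a_p|\le2\varepsilon/c+K\varepsilon\le3\varepsilon/c .$$
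At a common $\gamma$, the two updates thus differ in the first $m-1$ coordinates by at most
$$\frac{\eta}{m-1}\sum_{p<m}2(\gamma_p+\gamma_m)\frac{3\varepsilon}c\le\frac{6\eta\varepsilon}c .$$
The Euclidean distance $d_T$ in these coordinates obeys $d_{T+1}\le(1+2\eta/c)d_T+6\eta\varepsilon/c$. Summing the recursion and using $\|\gamma^{(T)}-\tilde\gamma^{(T)}\|_\infty\le\sqrt m\,d_T$ proves the bound.

**2) Lower bound.** Put $r=6c\le1/2$. Choose $N$ and balanced vectors $u,v\in\{\pm1\}^N$ with $u^\top v=rN$. For small $s$, let
$$\mathbf K_1=(\tfrac23-s)\mathbf 1\mathbf 1^\top+(\tfrac13+s)uu^\top,\qquad\mathbf K_2=\tfrac23\mathbf 1\mathbf 1^\top+\tfrac13vv^\top .$$
Each is the Gaussian kernel of samples placed at two points of a line. The clean instance is $s=0$, and $\varepsilon=|s|$.

Write $\gamma=(1+z,1-z)/2$, $A=(\frac13+s)\gamma_1^2$ and $A'=\frac13\gamma_2^2$. The top eigenvector is constant, and
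$$\lambda_{2,3}=\tfrac12\Big(A+A'\pm\sqrt{(A-A')^2+4r^2AA'}\Big),\qquad f=\lambda_3 .$$
At $s=0$, the gap is $\frac13\sqrt{z^2+r^2(1-z^2)^2/4}\ge r/6=c$. At $z=s=0$,
$$f_z=0,\qquad f_{zz}=-\frac{(1-r)(2+r)}{6r},\qquad f_{zs}=-\frac{1-r}{4r}.$$
The update is $z\leftarrow z-4\eta f_z$. Starting from $z=0$ and differentiating in $s$, we obtain
$$\partial_sz^{(T)}\big|_{s=0}=\frac{3}{2(2+r)}(\varrho^T-1),\qquad\varrho=1+\frac{2\eta(1-r)(2+r)}{3r}\ge1+\frac\eta{8c}.$$
Since $\gamma_1=(1+z)/2$, letting $s\to0$ gives $L_T\ge(\varrho^T-1)/4$. $\square$

## A.4. Proof of Theorem 5.2

Apply Theorem 4.1 to the function $P$ of Theorem 4.2, and set $\mathcal W=\{\gamma(x):|x|\le1/n\}$. Item 1 follows at once.

Every dataset in $\mathcal U_N(2\sigma)$ has an admissible objective. The step $h=\eta\theta/(5\delta^2)$ lies between $\eta/\mathrm{poly}(n)$ and $1/B$. A run captured by well $j$ is within $\sigma$ of $x_j(F)$ once $T\ge(B+2\log(1/\sigma))/h$. By item 4 of Theorem 4.1, such a run ends at $Y_j$, provided $C$ is large enough.

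**White-box attack.** Lift $X_{ip}$ with
$$s=\frac{3N\theta}{2\delta}\,s',\qquad0\le s'\le8^{-n}.$$
Then $s\le N8^{-n}\le4^{-n}\le\sigma^2$. By item 3 of Theorem 4.1, the objectives indexed by $s'$ satisfy the hypotheses of item 2 of Theorem 4.2. So some $s'$ gives a run captured by well $j$.

The sample moves by $\sqrt s\le2^{-n}$. The kernel changes only in the off-diagonal entries of one row and column, by at most $s$ per entry. Its change therefore has spectral norm at most $s\sqrt N\le2^{-n}$. Runs captured by different wells are at least $\rho$ apart in $x$ for $T\ge n^C/\eta$. Their weights are then at least $\delta\rho/\sqrt5\ge n^{-C}$ apart in $\ell_\infty$.

**Black-box attack.** Fix all randomness other than the initialization. Consider an ideal defender that answers each query with the output at $\gamma(x_1(F))$, where $F$ is the objective of the queried dataset. Its answers do not depend on the initialization. Against it, the attacker therefore submits a fixed list of $k$ datasets in $\mathcal U_N(2\sigma)$.

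By item 1 of Theorem 4.2 and a union bound, the real runs on all datasets in this list are captured by well 1 with probability at least $1-k2^{-n}$. On that event, induction over the queries shows that the real and ideal interactions coincide. All $k$ runs then end at $Y_1$. $\square$
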